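# Whittle's Index for Concave Recovering Bandits: The Worst-Case Ratio Is 1 − 1/e, Even with Many Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study index policies for recovering bandits, where the reward of an arm is a known function of the time since it was last played. Looking $d$ steps ahead among $K$ arms means comparing $K^d$ sequences. The standard cheap alternative is Whittle's index policy, which is commonly expected to become optimal as the number of arms grows. We determine its worst case for nondecreasing, concave recovery functions that start at zero and take values in $[0,1]$. The policy always collects a $1-1/e$ fraction of the optimal full-horizon reward, up to an additive $2K$. This constant does not improve in the many-arm limit, even with finitely many classes of smooth, strictly concave functions: started from rested arms, the policy can lock into a self-restoring oscillation. In contrast, suppose that one arm is played per round and that finitely many classes follow the same smooth, strictly concave curve at different speeds. Then the index policy and the greedy policy are both asymptotically optimal from every initial state.

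## 1. Introduction

In the classical multi-armed bandit problem, a good arm stays good however often it is played. This is rarely true in recommendation. A listener who has just heard a favorite song gains little from hearing it again, but will enjoy it next week. The recovering bandits model of Pike-Burke and Grünewälder (2018) captures this by letting the reward of each arm depend on the time since its last play.

Planning is difficult in this model even when the recovery functions are known. Pike-Burke and Grünewälder therefore compete with an oracle that looks $d$ steps ahead, and they leave the choice of $d$ open. Since the lookahead tree has $K^d$ leaves, only very small $d$ is practical for a large catalog. The underlying question is how much of the *full-horizon* reward can be obtained by a rule that scores each arm separately.

The canonical such rule is due to Whittle (1988). It scores an arm by the largest fee worth paying to play it now rather than later. Whittle conjectured that this rule becomes optimal as the number of arms grows. The conjecture is false for general restless arms (Weber and Weiss, 1990), but arms that recover along smooth concave curves are a natural place for it to hold. Their indices rise steadily with time, and the delays caused by congestion should spread their plays out.

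We show that the conjecture fails here too, and find exactly how badly.

- For bounded, nondecreasing, concave recovery functions starting at zero, the index policy earns at least $1-1/e$ of the optimum in the long run (Theorem 1).
- For some smooth, strictly concave functions and a rested start, it earns essentially no more than this, however many copies of each arm there are (Theorem 2).
- With one play per round and finitely many classes that differ only in their speed along a strictly concave curve, congestion does spread the plays out. The conjecture then holds, and even $d=1$ is asymptotically optimal (Theorem 3).

The recovery functions are known throughout. The losses we study are those that remain after learning is complete.

## 2. Related Work

Weber and Weiss (1990) prove that the index policy is asymptotically optimal when its fluid dynamics have a globally attracting fixed point, and they give a four-state counterexample. Ghosh et al. (2022) give further bad examples for general arms. Hong et al. (2023) avoid the attractor assumption by using a different kind of policy.

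Arms that reset when played also appear in work on the age of information. Tripathi and Modiano (2019) derive the index for general age costs and prove its optimality for two sources with reliable channels. For linear costs and unreliable channels, Maatouk et al. (2021) prove asymptotic optimality under a recurrence assumption, and Kriouile et al. (2022) prove it for two classes. Guha et al. (2010) obtain a factor of two for a related index policy on monotone restless bandits.

Kleinberg and Immorlica (2018) introduced the concave model. They show that greedy guarantees half the optimum and give an approximation scheme. Exact planning is NP-hard (Kleinberg and Mishra, 2026). For monotone functions, Papadigenopoulos et al. (2022) round a linear program to obtain $1-1/e$ with one play per round and $1-O(k^{-1/2})$ with $k$ plays. Our aim is to characterize the index policy, rather than to improve on these algorithms.

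The closest result to Theorem 1 is the $1-1/e$ guarantee of Basu et al. (2019) for a *fixed* priority order in blocking bandits; see also Sgall et al. (2009). We need, and prove, a version that allows changing priorities and early resets. The oscillation in Theorem 2 is similar in spirit to the priority-induced instabilities of Lu and Kumar (1991). The rule behind Theorem 3 is known as Reduce-Max in bamboo trimming, where it has constant-factor guarantees (Kuszmaul, 2022). We analyze it by the fluid-limit method (Dai, 1995) together with an entropy inequality.

## 3. Problem Definition

There are $K$ arms and $T$ rounds. In each round we play $k\le K$ distinct arms; Pike-Burke and Grünewälder take $k=1$. Let $Z_{j,t}\ge1$ be the number of rounds since arm $j$ was last played, so that

$$
Z_{j,t+1}=\begin{cases}1&\text{if } j \text{ is played in round } t,\\ Z_{j,t}+1&\text{otherwise.}\end{cases}
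$$

This is one more than their covariate, and we place no cap on it. Playing arm $j$ earns $f_j(Z_{j,t})$, and we call $Z_{j,t}$ the *gap* of that play. An instance is *concave* if every $f_j:\{0,1,\dots\}\to[0,1]$ is nondecreasing and concave with $f_j(0)=0$.

For the many-arm limit, we fix finitely many functions $\varphi_i$ on $[0,\infty)$. The *$n$-th instance* has $n$ arms of each class $i$, with

$$
f_j(z)=\varphi_i(zk/n).
$$

Letting $n\to\infty$ with $k/n$ fixed is Whittle's original scaling. Letting $n\to\infty$ with $k=1$ keeps the single play and makes recovery times proportional to the size of the catalog.

## 4. Defining the Regret

Let $V_T(\pi)$ be the total reward of a policy $\pi$. Let $V_T^*$ be the largest total reward of any sequence of plays from the same initial state. The average full-horizon regret is

$$
\bar R(\pi)=\limsup_{T\to\infty}\frac{V_T^*-V_T(\pi)}{kT}.
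$$

A policy is *asymptotically optimal* if $\bar R(\pi)\to0$ as $n\to\infty$. Unlike lookahead regret, this criterion charges a policy for the states it steers into.

## 5. Index Policies for Recovery

Suppose each play costs a fee $\lambda$. An arm played every $z$ rounds then earns $(f_j(z)-\lambda)/z$ per round. For concave $f_j$, the Whittle index is the fee at which the gaps $z$ and $z+1$ are equally good:

$$
W_j(z)=(z+1)f_j(z)-zf_j(z+1). \tag{1}
$$

> **Algorithm 1** The Whittle index policy $\pi_W$
>
> **for** $t=1,2,\dots$ **do**
> 1. Compute $W_j(Z_{j,t})$ for each arm $j$.
> 2. Play $k$ arms with the largest indices, breaking ties arbitrarily.

### 5.1 A Guarantee for Every Concave Instance

**Theorem 1** *For every concave instance, every $k$, every initial state and every $T$,*
$$
V_T(\pi_W)\ge(1-1/e)\,V_T^*-2K.
$$

**Proof** See Appendix B. We slice each recovery function into layers, one for each fee. The index policy gives priority to the fully recovered arms in all layers at once, and this is enough to bound each layer separately. ∎

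### 5.2 Failure with Many Arms

**Theorem 2** *For every $\varepsilon>0$ there are finitely many infinitely differentiable functions $\varphi_i:[0,\infty)\to[0,1]$ with $\varphi_i(0)=0$, $\varphi_i'>0$ and $\varphi_i''<0$, and constants $n_0$ and $B$, such that the following holds. Let $n\ge n_0$ and $1\le k\le n/8$, and let the arms start rested, meaning $Z_{j,1}\ge Bn/k$ for all $j$. Then in the $n$-th instance,*
$$
\limsup_{T\to\infty}\frac{V_T(\pi_W)}{V_T^*}\le1-\frac1e+\varepsilon .
$$

**Proof** See Appendix C. ∎

The theorem covers both scalings of Section 3. A rested state can be reached from any state by one long enough pause in play.

The loss arises because the valuable arms recover together, queue, and then leave a long stretch with nothing worth playing. The difficulty is to keep them together, since with smooth indices the front of such a convoy tends to drift away. We use a few auxiliary classes to block the front once in every cycle. The proof uses only inequalities between indices, and it needs no ties or exact coincidences of timing.

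### 5.3 When One Step Is Enough

The greedy policy plays an arm maximizing $f_j(Z_{j,t})$. It is the lookahead oracle with $d=1$.

**Theorem 3** *Let $k=1$, fix finitely many classes, and allow arbitrary initial states.*

*(i) Suppose $\varphi_i(s)=\varphi(s/c_i)$, where $c_i>0$ and $\varphi$ is continuous, increasing and strictly concave on $[0,\infty)$, differentiable on $(0,\infty)$, and zero at $0$. Then $\pi_W$ and the greedy policy are both asymptotically optimal.*

*(ii) Suppose only that the $\varphi_i$ are bounded and continuous. For every $\varepsilon>0$ and all large $n$, there are weights $a_j\ge0$ such that playing an arm maximizing $a_jZ_{j,t}$ gives $\bar R\le\varepsilon$.*

**Proof** See Appendix D. ∎

Part (i) includes the curves $1-e^{-s/c_i}$, and power laws with a common exponent in $(0,1)$ and arbitrary positive amplitudes. Part (ii) shows that the loss in Theorem 2 is due to Whittle's choice of index, since another index avoids it.

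The argument needs the number of classes to be fixed. For example, take $K$ distinct weights $a_j=e^{j/K}$ and $Z_{j,1}=K+1-j$. Since $(K-y)e^{y/K}<K$ for $y>0$, maximizing $a_jZ_{j,t}$ plays round robin forever, and the weights have no effect.

## 6. Conclusion

The worst-case ratio of Whittle's index policy on concave recovering bandits is exactly $1-1/e$, and neither smoothness nor a large number of arms improves it. With one play per round and finitely many classes that differ only in speed, no lookahead is needed in the limit. Our counterexample starts from rested arms, and we do not claim that the policy fails from every state. It remains open to find its ratio for nonconcave recovery functions and to give a convergence rate in Theorem 3.

## Appendix A. Preliminaries

**Lemma 4** *In a concave instance, each $W_j$ is nondecreasing with values in $[0,1]$. Let $\tau_j(\lambda)=\min\{z\ge1:W_j(z)\ge\lambda\}$, with $\min\emptyset=\infty$. Then*
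$$
f_j(z)=\int_0^1\min\{z/\tau_j(\lambda),1\}\,d\lambda .
$$

**Proof** Drop $j$ and put $\Delta(y)=f(y)-f(y-1)$. Since $f$ is concave, nondecreasing and bounded, $\Delta$ decreases to $0$. By (1), $W(0)=0$, $W\le f$, and
$$
W(y)-W(y-1)=y\,(\Delta(y)-\Delta(y+1))\ge0 .
$$
This difference is the length of the set $\{\lambda\in(0,1]:\tau(\lambda)=y\}$. The integral therefore equals
$$
\sum_{y\ge1}(\Delta(y)-\Delta(y+1))\min\{z,y\}=\sum_{y=1}^z\Delta(y)=f(z).\qquad∎
$$

**Lemma 5** *(i) Let $\varphi$ be continuously differentiable on $(0,\infty)$, let $w(s)=\varphi(s)-s\varphi'(s)$, and let $f(z)=\varphi(az)$ with $a>0$. For $z\ge1$, the index $W(z)$ is a weighted average of $w$ over $[az,a(z+1)]$.*

*(ii) Let $w$ be smooth and bounded, with $w'>0$ on $(0,\infty)$ and $w(s)$ proportional to $s^2$ near $0$. Then $\varphi(s)=s\int_s^\infty w(u)u^{-2}\,du$ is smooth on $[0,\infty)$ and satisfies $\varphi-s\varphi'=w$, $\varphi(0)=0$, $\varphi'>0$, $\varphi''<0$ and $w\le\varphi\le\sup w$.*

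**Proof** Since $(\varphi(s)/s)'=-w(s)/s^2$,
$$
W(z)=az(z+1)\int_{az}^{a(z+1)}w(s)s^{-2}\,ds,
$$
and the weight integrates to one. This proves (i). For (ii), differentiate to get $\varphi'(s)=\int_s^\infty(w(u)-w(s))u^{-2}\,du$ and $\varphi''(s)=-w'(s)/s$. Near $0$, $\varphi$ is a quadratic polynomial. The bounds on $\varphi$ follow from $s\int_s^\infty u^{-2}\,du=1$. ∎

## Appendix B. The Guarantee for Concave Instances

We first treat a single layer.

**Lemma 6** *Let $\tau_j\in\{1,2,\dots,\infty\}$ and $\rho=\sum_j1/\tau_j$. Suppose a play of arm $j$ with gap $z$ earns $\min\{z/\tau_j,1\}$, and call $j$ due if $Z_{j,t}\ge\tau_j$. Consider any policy that plays an arm which is not due only in rounds where it plays all due arms. Its total reward is at least*
$$
kT(1-e^{-\rho/k})-K .
$$

**Proof** List the $N=kT$ plays as *slots* $1,\dots,N$, with the due arms first within each round. Call a slot *full* if its arm is due and *early* otherwise. Let the early slots be $t_1<\dots<t_E$, and put $t_0=0$. We may assume $E\ge1$. Let $v_j$ be the reward of arm $j$ from its early slots, and let $v=\sum_jv_j$. The total reward is $N-E+v$.

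For real $x\ge0$, let $A(x)$ be the length of the set $(0,\infty)\cap\bigcup_{l=1}^E(t_l-1-x,\,t_l]$. Then
$$
A(x)=\sum_{l=1}^E\min\{t_l-t_{l-1},\,1+x\}.
$$
Thus $A$ is concave, $1/A$ is convex, and $E=A(0)\le A(x)\le N$.

For a full slot $s<t_E$, let $D(s)$ be the distance to the next early slot. For each integer $x\ge1$, exactly $A(x)-A(x-1)$ full slots have $D(s)=x$. Hence
$$
\sum_{\text{full }s<t_E}\frac1{A(D(s))}=\sum_{x\ge1}\frac{A(x)-A(x-1)}{A(x)}\le\log\frac NE. \tag{2}
$$

Now fix an arm $j$ with $\tau_j<\infty$. Group all the early slots according to the last full slot $s$ of arm $j$ that precedes them. If there is none, take $s=0$, regarded as lying in round $0$. Let $v_{j,s}$ be the part of $v_j$ earned in the group of $s$.

Let $t$ belong to the group of $s$. The gaps of the early plays of $j$ in this group sum to $\tau_jv_{j,s}$. So the last play of $j$ at or before slot $t$ (slot $0$ if there is none) comes at most $\tau_jv_{j,s}$ rounds after $s$. Slot $t$ comes at most $\tau_j-1$ rounds after that play, since otherwise $j$ would be due and would precede $t$ in the round of $t$. It follows that
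$$
t\le s+k\tau_j(1+v_{j,s})-1 .
$$
If $s>0$, then also $t\ge s+D(s)$. A nonempty group with $s>0$ therefore contributes at most $k\tau_j(1+v_{j,s})+x-D(s)$ to $A(x)$. The group of $0$ contributes at most $k\tau_j(1+v_{j,0})$.

Let $S_j$ be the set of $s>0$ whose group is nonempty. Choose $x$ to be the mean of $D$ over $S_j$, or $0$ if $S_j$ is empty. The terms $x-D(s)$ then cancel, and
$$
A(x)\le k\tau_j\,(|S_j|+1+v_j).
$$
Dividing by $k\tau_jA(x)$ and applying Jensen's inequality to $1/A$ gives
$$
\frac1{k\tau_j}\le\frac{|S_j|}{A(x)}+\frac{1+v_j}{E}\le\sum_{s\in S_j}\frac1{A(D(s))}+\frac{1+v_j}{E}.
$$
The sets $S_j$ are disjoint. Summing over $j$ and using (2), we get $\rho/k\le\log(N/E)+(K+v)/E$. Therefore
$$
Ne^{-\rho/k}\ge Ee^{-(K+v)/E}\ge E-K-v,
$$
which rearranges to the claim. ∎

**Proof of Theorem 1** By Lemma 4, the reward of any policy is the integral over $\lambda\in(0,1]$ of its reward in the layer with thresholds $\tau_j(\lambda)$. Put $\rho(\lambda)=\sum_j1/\tau_j(\lambda)$.

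In a layer, each play earns at most $1$, and arm $j$ earns at most $1+T/\tau_j(\lambda)$ in total. Hence
$$
V_T^*\le T\int_0^1\min\{k,\rho(\lambda)\}\,d\lambda+K .
$$
Arm $j$ is due in layer $\lambda$ exactly when $W_j(Z_{j,t})\ge\lambda$. So $\pi_W$ satisfies the hypothesis of Lemma 6 in every layer. Since $1-e^{-y}\ge(1-1/e)\min\{1,y\}$ for $y\ge0$,
$$
V_T(\pi_W)\ge(1-1/e)\,T\int_0^1\min\{k,\rho(\lambda)\}\,d\lambda-K .
$$
Combining the two bounds proves the theorem. ∎

## Appendix C. The Self-Restoring Oscillation

**The instance.** Let $h\ge400$ be even, let $\delta\in(0,1/4)$, and put $M=\lfloor2h(1-1/e)\rfloor$. The classes are $0,1,\dots,M$. Class $0$ is a low-value filler. The others have three roles.

| Role | Classes $i$ | Thresholds |
|---|---|---|
| scout | $h,h-6,\dots,h-114$ (20 classes) | $\tau_i=h-1-i/2$ |
| guard | $h+1,\dots,h+4$ | $\tau_i=h$ and $\tau_i'=2h+15-i$ |
| ordinary | all other $i\in\{1,\dots,M\}$ | $\tau_i=2h+17-i$ |

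Choose disjoint nondegenerate intervals $I_M<\dots<I_1<I_*$ inside $(1-\delta,1)$. Choose functions $w_i$ as in Lemma 5(ii) with the following values.

- The filler has $w_0(s)\in(\delta,2\delta)$ for $s\ge1/2$.
- Every class $i\ge1$ has $w_i(s)<\delta$ for $s\le\tau_i-1/2$.
- Scouts and ordinary classes have $w_i(s)\in I_i$ for $s\ge\tau_i-1/4$.
- Guards have $w_i(s)\in I_i$ for $\tau_i-1/4\le s\le\tau_i'-1/2$, and $w_i(s)\in I_*$ for $s\ge\tau_i'-1/4$.

Let $\varphi_i$ be the corresponding recovery functions. Every play earns at most $1$, and a filler play earns at most $2\delta$. Take $B=3h$.

**Three rules.** List the plays as slots, in decreasing order of index within each round. Measure time in units of $n$ slots. The *age* of an arm is the time since its last slot, and its initial age is $Z_{j,1}k/n$. For an arm not yet played in the current round, $Z_{j,t}k/n$ differs from its age $s$ by at most $k/n\le1/8$. By Lemma 5(i), its index is a value taken by $w_i$ within $[s-1/8,\,s+1/4]$.

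Call an arm of class $i\ge1$ *asleep* if its age is at most $\tau_i-1$, and *awake* if its age is at least $\tau_i$. Call a guard *calm* if its age is at most $\tau_i'-1$, and *urgent* if its age is at least $\tau_i'$. Some filler arm always has age at least $1$, and hence index above $\delta$. The following rules therefore hold in every slot.

- **(R1)** The arm played is not asleep.
- **(R2)** If an arm of class $i$ is awake, then the arm played belongs to one of the classes $1,\dots,i$, or is a guard that is not calm.
- **(R3)** If a guard is urgent, then the arm played is a guard that is not calm.

**The cycle.** Call a time $t$ a *cycle start* if every ordinary arm is awake at time $t$ and every guard was last played in $(t-6,t]$. From a rested state, (R3) gives the first $4n$ slots to the guards, so time $4$ is a cycle start.

Now shift time so that $0$ is a cycle start. We show that there is another in $[2h+17,\,2h+19]$.

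*Stage 1: each class $i=1,\dots,M$ fills $(i-1,i]$, with each of its arms played once.* An arm of class $i$ played in $(i-1,i]$ is asleep through time $i+\tau_i-2$. This time equals $2h+15$ for ordinary arms. It is at least $2h-1$ for guards and at least $3h/2-60$ for scouts. All three exceed $M$.

We argue by induction over slots. Consider a slot in $(i-1,i]$. The arms of class $i$ not played since time $0$ are awake. For ordinary arms this holds by assumption, and for scouts and guards it holds because $\tau_i\le i-1$. A guard of class $l$ not played since time $0$ has $l\ge i$ and age below $l+6\le\tau_l'-1$, so it is calm. All arms played since time $0$ are asleep. By (R1) and (R2), the slot goes to a new arm of class $i$.

*Stage 2: in $(M,\,2h-5]$, each scout is played once and all other slots go to the filler.* Ordinary arms and guards are asleep throughout. Scout class $i$ is asleep through $u_i=h-3+i/2$, and each of its arms is awake from $u_i+2$ until it is played. The windows $(u_i,u_i+3]$ are disjoint and lie in $(M,\,2h-5]$. A scout played in its window is then asleep through $u_i+\tau_i-1=2h-5$.

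Taking the windows in order, (R1) and (R2) show that each scout is played exactly once, within its window. It is then awake from time $u_i+3+\tau_i=2h-1$ until it is played again.

*Stage 3: the scouts hold back the guards.* The interval $(2h-5,\,2h+15]$ has $20n$ slots, and there are $20n$ scouts. So in every slot of $(2h-1,\,2h+15]$, some scout has not been played since time $2h-5$ and is awake. Scouts have smaller class numbers than guards, so by (R2) no calm guard is played in these slots.

The guards are asleep through time $2h-1$ and calm through time $i+\tau_i'-2=2h+13$. Hence no guard is played in $(M,\,2h+13]$.

*Stage 4: the guards hold back the ordinary arms.* From time $2h+15$, every guard not played since Stage 1 is urgent. A guard that has been played again is asleep for the rest of the cycle. By (R3), all slots after $2h+15$ go to the remaining guards until none is left.

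Let $t_1$ be the time of the last of these $4n$ guard plays. They all come after $2h+13$, so $2h+17\le t_1\le2h+19$, and they all lie in $(t_1-6,t_1]$. The ordinary arms are asleep through $2h+15$, so none is played in $(M,t_1]$. They are all awake by time $i+\tau_i=2h+17$. Thus $t_1$ is a cycle start.

**Reward of the index policy.** A cycle lasts more than $2h$ time units. Arms other than the filler use $M$ units in Stage 1, $20$ units in Stage 2 and at most $24$ units afterwards. Hence
$$
\limsup_{T\to\infty}\frac{V_T(\pi_W)}{kT}\le\frac{M+44}{2h}+2\delta\le1-\frac1e+\frac{22}h+2\delta. \tag{3}
$$

**A better schedule.** Let $\rho$ be the sum of $1/\tau_i$ over the ordinary classes. Comparison with an integral gives
$$
\rho\le\log\frac{2h+16}{2h+16-M}<1\qquad\text{and}\qquad\rho=1-O(1/h).
$$
Let $Q$ be a common multiple of these $\tau_i$, and take $n_0=8Q$. Repeat a fixed pattern of $Q$ slots that gives $Q/\tau_i$ slots to each ordinary class $i$ and the rest to the filler. Use the arms of each class in cyclic order.

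Successive plays of any arm are at least $n\ge k$ slots apart, so they fall in different rounds and the schedule is feasible. For an ordinary arm of class $i$ they are at least $n\tau_i-Q$ slots apart. Its gaps $z$ therefore satisfy $zk/n\ge\tau_i-1/4$, and each of its plays earns at least $w_i(\tau_i-1/4)>1-\delta$. It follows that
$$
\liminf_{T\to\infty}\frac{V_T^*}{kT}\ge(1-\delta)\rho .
$$
Comparing with (3), and taking $h$ large and $\delta$ small, proves Theorem 2. ∎

## Appendix D. Convergence of Ratio Rules

Let $k=1$. Consider finitely many groups of arms, where group $i$ has $n_i$ arms and $n_i/n\to m_i>0$. Fix targets $\tau_i>0$ with $\sum_im_i/\tau_i=1$.

The *height* of an arm $j$ in group $i$ is $Z_{j,t}/(n\tau_i)$. Let $H_t$ be the largest height in round $t$. A *ratio rule* always plays a longest-waiting arm of some group, at a height within $O(1/n)$ of $H_t$, uniformly in $t$. Below, $C$ and $c$ are positive constants that depend only on the $m_i$ and $\tau_i$ and may change from line to line.

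**Lemma 7** *For any ratio rules and any initial states,*
$$
\lim_{n\to\infty}\limsup_{T\to\infty}\frac1T\sum_{t=1}^T(H_t-1)^2=0. \tag{4}
$$
*If group $i$ earns $\varphi_i(z/n)$ with $\varphi_i$ continuous, then both the lower and the upper long-run average reward tend to $\sum_i(m_i/\tau_i)\varphi_i(\tau_i)$.*

**Proof** *Step 1: heights are bounded.* In each round, the sum of all heights loses the played height and gains $\sum_in_i/(n\tau_i)=1+o(1)$. For large $n$, it therefore falls by at least $1$ whenever $H_t\ge3$. So some round has $H_t<3$.

In such a round the sum is at most $3K$. Any later run of rounds with $H_t\ge3$ thus has length at most $3K+2$. Heights grow by at most $1/(n\tau_{\min})$ per round, and $K=O(n)$. Hence $H_t\le C$ from some round on. Once every arm has been played, each group is played in cyclic order.

*Step 2: a fluid limit.* Suppose the upper limit in (4) exceeds $\varepsilon>0$ for infinitely many $n$, and fix an integer $L\ge1$. For each such $n$, there are arbitrarily late blocks of $Ln$ rounds on which $(H_t-1)^2$ averages at least $\varepsilon$. Choose one that begins at least $n^2$ rounds after the bound of Step 1 takes effect, and renumber the rounds so that it is $1,\dots,Ln$.

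Put $H^n(t)=H_{\lceil nt\rceil}$. Number the plays of group $i$ by consecutive integers, with play $1$ the first after round $0$. Let $nX_i^n(u)$ be the round of play $\lceil nu\rceil$. The cyclic order gives
$$
X_i^n(u)-X_i^n(u-n_i/n)=\tau_iH^n(X_i^n(u))+O(1/n).
$$
The functions $X_i^n$ are nondecreasing and locally uniformly bounded. The function $H^n(t)-\lceil nt\rceil/(n\tau_{\min})$ is nonincreasing. By Helly's selection theorem, along a subsequence $X_i^n$ and $H^n$ converge pointwise on $\mathbb R$ to functions $X_i$ and $H$.

In the limit, $0\le H\le C$, the function $H(t)-t/\tau_{\min}$ is nonincreasing, and each $X_i(u)-u$ is nondecreasing. Bounded convergence gives
$$
\int_0^L(H-1)^2\,dt\ge\varepsilon L. \tag{5}
$$
For all but countably many $u$, $X_i$ is continuous at $u-m_i$ and $H$ is continuous at $X_i(u)$. For these $u$, monotonicity lets us pass to the limit and obtain
$$
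X_i(u)-X_i(u-m_i)=\tau_iH(X_i(u)). \tag{6}
$$
Every round contains exactly one play. So for continuous $\psi$ of compact support, and hence for all integrable Borel $\psi$,
$$
\sum_i\int\psi(X_i(u))\,du=\int\psi(t)\,dt. \tag{7}
$$

*Step 3: an entropy inequality.* The functions $H$ and $X_i$ are differentiable almost everywhere, and $X_i'\ge1$. By (7), $H$ is differentiable at $X_i(u)$ for almost every $u$. Differentiating (6) gives, for almost every $u$,
$$
1-\tau_iH'(X_i(u))=\frac{X_i'(u-m_i)}{X_i'(u)}>0 .
$$
Take logarithms and integrate over the interval $J_i=\{u:X_i(u)\in[0,L]\}$. The right side telescopes to the difference of two integrals of $\log X_i'$ over intervals of length $m_i$. Both lie in $[0,C]$, by $0\le\log X_i'\le X_i'$ and (6). Thus
$$
\int_{J_i}\log\bigl(1-\tau_iH'(X_i(u))\bigr)\,du\ge-C .
$$
For $y<1$ we have $\log(1-y)\le-y-c\min\{y^2,|y|\}$. Apply this, divide by $\tau_i$ and sum over the groups. By (7),
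$$
\int_0^LH'\,dt+c\int_0^L\min\{H'^2,|H'|\}\,dt\le C .
$$
The singular part of $H$, including its jumps, is nonincreasing. Let $\sigma\ge0$ be its total decrease on $[0,L]$. Then $\int_0^LH'=H(L)-H(0)+\sigma$, and so
$$
\sigma+c\int_0^L\min\{H'^2,|H'|\}\,dt\le C .
$$
By Cauchy–Schwarz, the total variation of $H$ on $[0,L]$ is
$$
\sigma+\int_0^L|H'|\,dt\le C\sqrt L .
$$

*Step 4: the height is close to one.* Let $\psi=(H-1)\mathbb I_{[0,L]}$. Its total variation on $\mathbb R$ is at most $C\sqrt L$. For each $t$, the set of $u$ with $X_i(u-m_i)<t\le X_i(u)$ has length $m_i$. By Fubini's theorem,
$$
m_i\int\psi\,dt=\int\!\!\int_{X_i(u-m_i)}^{X_i(u)}\psi(t)\,dt\,du .
$$
The inner interval has length at most $C$. By (7), replacing $\psi(t)$ with $\psi(X_i(u))$ changes the right side by at most
$$
C\int\operatorname{Var}\bigl(\psi;[t-C,t]\bigr)\,dt\le C\sqrt L,
$$
where $\operatorname{Var}$ denotes total variation. By (6), the right side then becomes $\tau_i\int(\psi H)(X_i(u))\,du$.

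Divide by $\tau_i$ and sum over the groups, using (7) and $\sum_im_i/\tau_i=1$. This gives
$$
\int_0^L(H-1)^2\,dt=\int\psi H\,dt-\int\psi\,dt\le C\sqrt L .
$$
For $L$ large this contradicts (5), which proves (4).

*Step 5: rewards.* The gaps of each arm sum to $T+o(T)$. So the heights at which group $i$ is played sum to $n_iT/(n\tau_i)+o(T)$. By (4), the long-run share of plays given to group $i$ tends to $m_i/\tau_i$, and all but a vanishing share of them have $z/n$ close to $\tau_i$. Since heights are bounded and $\varphi_i$ is continuous, the claim about rewards follows. ∎

**Proof of Theorem 3** (i) Put $s^*=\sum_i1/c_i$, $\tau_i=c_is^*$ and $m_i=1$, so that $\sum_im_i/\tau_i=1$. Greedy ranks the arms by $Z_{j,t}/c_i$, so it is a ratio rule.

The function $w(s)=\varphi(s)-s\varphi'(s)$ is continuous and strictly increasing. By Lemma 5(i), the index of a class $i$ arm with gap $z$ is strictly increasing in $z$ and equals $w(\zeta/(nc_i))$ for some $\zeta\in[z,z+1]$. Hence $\pi_W$ is also a ratio rule. By Lemma 7, the average rewards of both policies tend to $\varphi(s^*)$.

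Under any policy, the gaps of arm $j$ sum to at most $T+Z_{j,1}$. The average of $z/(nc_i)$ over all plays is therefore at most $s^*+o(1)$ as $T\to\infty$. Jensen's inequality gives $\limsup_TV_T^*/T\le\varphi(s^*)$, which proves (i).

(ii) A *plan* is a finite list of triples $(i_l,m_l,\tau_l)$, with $m_l,\tau_l>0$, such that
$$
\sum_l\frac{m_l}{\tau_l}=1\qquad\text{and}\qquad\sum_{l:\,i_l=i}m_l\le1\quad\text{for each class }i .
$$
Its value is $\sum_l(m_l/\tau_l)\varphi_{i_l}(\tau_l)$. Let $v^*$ be the supremum of these values.

Take any schedule of length $T$, and measure the first gap of each arm from round $0$. Since the $\varphi_i$ are bounded, this changes the reward by $O(K)$. Let $N_{i,z}$ count the plays of class $i$ with gap $z$. The triples $(i,\,zN_{i,z}/(nT),\,z/n)$ with $N_{i,z}>0$ form a plan whose value is the modified average reward. Hence $\limsup_TV_T^*/T\le v^*$ for every $n$.

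Finally, fix a plan of value at least $v^*-\varepsilon/2$. Form disjoint groups, where group $l$ consists of $\lfloor m_ln\rfloor$ arms of class $i_l$. Give these arms the weight $1/\tau_l$, and give all remaining arms the weight $0$. Maximizing $a_jZ_{j,t}$ is then a ratio rule on the groups. By Lemma 7, its average reward is at least $v^*-\varepsilon$ for all large $n$. ∎
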